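\documentclass[9pt,technote,letterpaper]{IEEEtran}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\begin{document}

\title{Exact Gaussian Filtering with Event-Based Multi-Sensor Scheduling over a Shared Lossy Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic event triggers let a remote estimator learn from silent sensors while the state stays conditionally Gaussian. The known multi-sensor filter needs a lossless channel with room for all sensors at once. Under packet loss it becomes an exponentially growing mixture. We replace the independent triggers by a race of exponential timers whose rates are quadratic in the measurements. We assume that sensors detect each other's transmissions, that each packet carries the winning time, and that losses are independent of the data and of the sender. The exact minimum mean squared error estimator is then a Kalman-type filter that exploits silence, for any loss statistics and any limit on the number of packets per step. The known filter is a special case. For stationary irreducible finite-state Markov channels we give two designs, one with feedback of predictions and one with acknowledgements only. Under either design, a moment of the error covariance is bounded exactly when it would be bounded if every packet carried the measurements of all sensors. The plant may be unstable.
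\end{abstract}

\section{Introduction}
In a networked control system, many sensors often report to one estimator over a common link. The link carries only a few packets per sampling period, and some of them are lost. Event-based scheduling is attractive here because it spends packets on unexpected measurements, so that the silence of a sensor is itself informative. The difficulty is that conditioning on silence usually leads to a nonlinear filtering problem. This paper gives an event-based schedule whose minimum mean squared error (MMSE) estimator keeps the form of a Kalman filter under both a hard packet limit and packet loss.

We first review the lossless case. Han et al.\ \cite{han15} introduced triggers whose probability of silence is a Gaussian-shaped function of the measurement, and showed that they preserve Gaussianity. Weerakkody et al.\ \cite[Theorem 1]{weer} derived the exact filter for $m$ such triggers with vector measurements and correlated noise. That theorem is our starting point. Its schedule limits only the average load, since all $m$ sensors may fire together, and a sensor that sees an unstable mode ends up transmitting at almost every step. Other Gaussianity-preserving triggers use local estimates \cite{wu16} or local predictors \cite{schmitt}. The closest work on channel access is by Han, Wu, Mo and Xie \cite{han17}. There, sensors with local Kalman filters observe mutually independent plants and are offered one lossless slot in a priority order. The posterior is Gaussian, but nothing is learned about the sensors queued behind the sender.

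Packet loss has been the main obstacle, as anticipated in \cite[Remark 2]{weer}, because the estimator cannot tell a lost packet from a withheld one. Kung et al.\ \cite{kung} proved that a sensor's event trigger cannot preserve Gaussianity over a lossy link. Xu, Mo and Xie \cite{xu} computed the exact posterior for one stochastic trigger, which is a mixture of $2^{k+1}$ Gaussians at time $k$. Zhong et al.\ \cite{zhong} obtained a mixture of exponential size for several sensors. Both papers then turn to approximate filters.

We avoid this obstacle by letting the data decide \emph{which} sensor uses a slot, and not \emph{whether} a lossy slot is used. Each sensor starts an exponential timer whose rate is quadratic in its measurement. The first to expire sends its measurement together with the expiry time. An empty slot then says nothing about the state. A delivered packet certifies that all other timers were still running, and the likelihood of this event is Gaussian-shaped. Our results are as follows.
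\begin{enumerate}
\item Theorem~\ref{thm:filter} gives the exact Gaussian filter for any plant matrices, any number $K\ge1$ of slots per step, and any loss process independent of the data and of the sender. It contains \cite[Theorem 1]{weer}. To our knowledge, it is the first exact Gaussian filter that learns from silent sensors over a lossy channel.
\item Theorem~\ref{thm:stab} shows that, over a stationary irreducible finite-state Markov channel, two explicit designs have the same moment stability region as a filter that finds all $m$ measurements in every packet. This holds for unstable plants, for $K=1$, and on the boundary of the region. One design feeds back predictions. The other feeds back one bit per slot.
\item Theorem~\ref{thm:share} shows that, for $K=1$ and with feedback, a convex program assigns any positive shares of the channel to the sensors. Under a natural coupling, the error covariance never exceeds that of random selection with the same shares.
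\end{enumerate}
Compared with \cite{weer}, the price is collision-free carrier sensing among the sensors and one more scalar per packet.

Several ingredients are borrowed. The race is a randomized form of the try-once-discard protocol \cite{walsh}. Backoff timers have been used for sensor scheduling, for example in \cite{li}. Selecting by random priorities and conditioning on the cutoff is a standard device in weighted sampling \cite{duffield}. The benchmark in Theorem~\ref{thm:stab} is the intermittent Kalman filter \cite{sinopoli}, whose critical loss probability is analyzed in \cite{mo,park}. Stability conditions for schedules that do not look at the measurements are given in \cite{marelli}, and in \cite{liu} for independent plants.

Section~\ref{sec:setup} describes the model and the schedule. Section~\ref{sec:mmse} derives the estimator, and Section~\ref{sec:perf} its stability region. Section~\ref{sec:opt} treats the choice of weights, and Section~\ref{sec:num} evaluates an example in closed form. The lemmas and the corollary are proved in the appendix.

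\textit{Notation:} A prime denotes transposition, $|\cdot|$ the Euclidean norm or the size of a set, $\|\cdot\|$ the spectral norm, and $\rho(\cdot)$ the spectral radius. Symmetric matrices are ordered in the semidefinite sense, and $\lambda_{\min}$ is the least eigenvalue. We write $\mathcal N(\mu,\Sigma)$ for a Gaussian law and $\diag$ for a block diagonal matrix.

\section{Problem Setup}\label{sec:setup}
The plant and the $m$ sensors are
\begin{equation}\label{eq:model}
x_{k+1}=Ax_k+w_k,\qquad y_k^{(i)}=C^{(i)}x_k+v_k^{(i)},
\end{equation}
with $x_k\in\mathbb R^n$ and $y_k^{(i)}\in\mathbb R^{s_i}$. Stacking over $i$ gives $y_k=Cx_k+v_k$. The vectors $x_0$, $w_k$, $v_k$, $k\ge0$, are independent, zero-mean and Gaussian, with covariances $\Sigma_0>0$, $Q>0$, $R>0$. The matrix $R$ need not be block diagonal, and its diagonal blocks are denoted by $R^{(i)}$. No condition is placed on $(A,C)$.

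Each step $k$ has $K$ slots. A packet sent in slot $\ell$ is delivered if $\eta_{k,\ell}=1$ and lost if $\eta_{k,\ell}=0$. The \emph{output} of a slot is the delivered packet, or the symbol $\emptyset$ if nothing arrives. In particular, the estimator cannot distinguish loss from idleness. Its information $\I_k$ consists of the slot outputs of steps $0,\dots,k$, and $\I_{-1}$ is empty.

Sensor $i$ computes the rate
\begin{equation}\label{eq:rate}
q_k^{(i)}=b_k^{(i)}+\tfrac12\big(y_k^{(i)}-c_k^{(i)}\big)'Y_k^{(i)}\big(y_k^{(i)}-c_k^{(i)}\big),
\end{equation}
where $b_k^{(i)}\ge0$, $c_k^{(i)}\in\mathbb R^{s_i}$ and $Y_k^{(i)}>0$ are measurable functions of $\I_{k-1}$. Slot $\ell$ has a set of contenders $\mathcal A_{k,\ell}\subseteq\{1,\dots,m\}$ and a deadline $D_{k,\ell}\in[0,\infty]$. Both are measurable functions of the earlier slot outputs. Each contender draws a fresh unit exponential variable $\zeta_{k,\ell}^{(i)}$, and the winning time is
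\begin{equation}\label{eq:race}
T_{k,\ell}=\min_{i\in\mathcal A_{k,\ell}}\ \zeta_{k,\ell}^{(i)}/q_k^{(i)} .
\end{equation}
If $\mathcal A_{k,\ell}$ is nonempty and $T_{k,\ell}\le D_{k,\ell}$, the minimizer $i$ sends the packet $(i,y_k^{(i)},T_{k,\ell})$, and the other sensors detect it and stay silent. Otherwise the slot is idle. The rates are almost surely positive, so the timers are finite and distinct. Only their order matters for access, so a fixed increasing map can fit them into a short contention window. With constant parameters the schedule needs no feedback from the estimator.

We make two standing assumptions.
\begin{itemize}
\item[(A1)] The channel process $\eta$, the i.i.d.\ variables $\zeta$, and $(x_0,w,v)$ are mutually independent. The law of $\eta$ is arbitrary and need not be known.
\item[(A2)] Either the channel is lossless or all deadlines are infinite.
\end{itemize}

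The mean and covariance of $x_k$ given $\I_{k-1}$ are denoted by $\hat x_k^-,P_k^-$, and those given $\I_k$ by $\hat x_k,P_k$. We put $Z_k\triangleq CP_k^-C'+R$ and write $Z_k^{(i)}$ for its diagonal blocks.

\section{MMSE Estimator Design}\label{sec:mmse}
The estimator records how long each sensor is known to have waited:
\begin{align}
\tau_{k,\ell}&\triangleq\begin{cases}T_{k,\ell}&\text{if a packet arrives},\\ D_{k,\ell}&\text{if nothing arrives and }D_{k,\ell}<\infty,\\ 0&\text{otherwise},\end{cases}\nonumber\\
u_k^{(i)}&\triangleq\sum_{\ell:\ i\in\mathcal A_{k,\ell}}\tau_{k,\ell}.\label{eq:u}
\end{align}
Let $\gamma_k^{(i)}=1$ if $y_k^{(i)}$ has been received and $\gamma_k^{(i)}=0$ otherwise. Let $c_k$ stack the $c_k^{(i)}$, and define
\begin{align*}
\Psi_k&\triangleq\diag_i\big(\gamma_k^{(i)}I_{s_i}\big),\qquad \tilde y_k\triangleq\Psi_ky_k+(I-\Psi_k)c_k,\\
H_k&\triangleq\Psi_k+(I-\Psi_k)\diag_i\big((u_k^{(i)}Y_k^{(i)})^{1/2}\big).
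\end{align*}
All these quantities are functions of $\I_k$.

\begin{theorem}\label{thm:filter}
Consider system \eqref{eq:model} with schedule \eqref{eq:rate}--\eqref{eq:race}, under (A1) and (A2). The law of $x_k$ given $\I_{k-1}$ is $\mathcal N(\hat x_k^-,P_k^-)$, and its law given $\I_k$ is $\mathcal N(\hat x_k,P_k)$. Starting from $\hat x_0^-=0$ and $P_0^-=\Sigma_0$, the parameters obey the following recursion.

Time update:
\begin{equation}\label{eq:time}
\hat x_{k+1}^-=A\hat x_k,\qquad P_{k+1}^-=AP_kA'+Q.
\end{equation}

Measurement update:
\begin{align}
G_k&=P_k^-C'H_k\,(H_kZ_kH_k+I-\Psi_k)^{-1}H_k,\label{eq:gain}\\
\hat x_k&=\hat x_k^-+G_k(\tilde y_k-C\hat x_k^-),\quad P_k=P_k^--G_kCP_k^-.\label{eq:meas}
\end{align}
The conditional laws are unchanged if the channel process $\eta$ is also given.
\end{theorem}

\begin{proof}
By (A1) we may condition on $\eta$ and treat it as a fixed sequence. The laws found below depend only on $\I_{k-1}$ or $\I_k$, so they remain valid when this conditioning is removed.

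We use induction on $k$. The claim about $x_k$ given $\I_{k-1}$ holds for $k=0$. Assume it for some $k$. Since $P_k^->0$ and $R>0$, the pair $(x_k,y_k)$ has a Gaussian density $f(x,y)$ given $\I_{k-1}$. We drop the index $k$ and regard $q^{(j)}$ as a function of $y^{(j)}$.

\textit{Measurement Update Step:} Let $\mathcal J_\ell$ consist of $\I_{k-1}$ and the first $\ell$ outputs of step $k$. Let $\mathcal R_\ell$ be the set of sensors received in these slots, and let $u_\ell^{(j)}$ be the sum \eqref{eq:u} restricted to them. We claim that, given $\mathcal J_\ell$, the unknown variables $x$ and $(y^{(j)})_{j\notin\mathcal R_\ell}$ have a density proportional to
\begin{equation}\label{eq:claim}
f(x,y)\exp\Big(-\sum_{j\notin\mathcal R_\ell}u_\ell^{(j)}q^{(j)}(y^{(j)})\Big),
\end{equation}
with the received measurements substituted in $f$.

This is true for $\ell=0$. Assume it for $\ell-1$. Given $\mathcal J_{\ell-1}$ and $(x,y)$, the set $\mathcal A_\ell$ and the deadline $D_\ell$ are fixed, and the timers of slot $\ell$ are independent exponential variables with rates $q^{(j)}$. There are three cases.

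(a) Suppose that $\eta_\ell=0$ or that $\mathcal A_\ell$ is empty. The output is $\emptyset$ for every $(x,y)$, so the density does not change. The sums $u_\ell^{(j)}$ do not change either, because $\eta_\ell=0$ implies $D_\ell=\infty$ by (A2), and hence $\tau_\ell=0$.

(b) Suppose that $\eta_\ell=1$, $\mathcal A_\ell$ is nonempty, and the output is $\emptyset$. Up to a null event this requires $D_\ell<\infty$. Its likelihood is
\[
\prod_{j\in\mathcal A_\ell}\exp\big(-D_\ell\, q^{(j)}(y^{(j)})\big).
\]
The factors with $j\in\mathcal R_{\ell-1}$ are constants. Bayes' rule gives \eqref{eq:claim} with $\tau_\ell=D_\ell$.

(c) Suppose that a packet arrives. Given $(x,y)$, the probability that sensor $i$ wins at a time in $dt$, with $t\le D_\ell$, is
\begin{equation}\label{eq:lik}
q^{(i)}(y^{(i)})\,e^{-tq^{(i)}(y^{(i)})}\prod_{j\in\mathcal A_\ell\setminus\{i\}}e^{-tq^{(j)}(y^{(j)})}\,dt .
\end{equation}
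Conditioning on $(i,t)$ multiplies the density by \eqref{eq:lik}. The packet also reveals $y^{(i)}$, if it was not known already. Conditioning on this value turns the two factors in front of the product into constants, as are the factors with $j\in\mathcal R_{\ell-1}$. What remains is \eqref{eq:claim} with $\tau_\ell=t$. This proves the claim.

To identify \eqref{eq:claim} for $\ell=K$, hold $H$ and $\Psi$ at their realized values. Consider an auxiliary model in which $(x,y)$ has density $f$ and one observes
\begin{equation}\label{eq:aux}
o=Hy+(I-\Psi)\varepsilon,
\end{equation}
where $\varepsilon\sim\mathcal N(0,I)$ is independent of $(x,y)$. Take the observed value to be $H\tilde y$. A block with $\gamma^{(j)}=1$ fixes $y^{(j)}$ at its received value. A block with $\gamma^{(j)}=0$ has likelihood proportional to
\[
\exp\big(-\tfrac12u^{(j)}(y^{(j)}-c^{(j)})'Y^{(j)}(y^{(j)}-c^{(j)})\big),
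\]
which is proportional to $\exp(-u^{(j)}q^{(j)}(y^{(j)}))$. Thus \eqref{eq:claim} is the conditional density in the auxiliary model at $o=H\tilde y$.

In that model $(x,o)$ is Gaussian. The mean of $o$ is $HC\hat x^-$, its covariance is $HZH+I-\Psi$, and the cross covariance is $P^-C'H$. The covariance of $o$ is invertible: a null vector $a$ satisfies $Ha=0$ and $(I-\Psi)a=0$, and then $\Psi a=\Psi Ha=0$. The formula for Gaussian conditioning now gives \eqref{eq:gain}--\eqref{eq:meas}.

\textit{Time Update Step:} The noise $w_k$ is independent of $(x_k,\I_k)$. Hence $x_{k+1}$ is Gaussian given $\I_k$, with parameters \eqref{eq:time}. This completes the induction.
\end{proof}

The auxiliary model also gives bounds that we use later. Define the increasing maps
\begin{align*}
h(X)&\triangleq(X^{-1}+C'R^{-1}C)^{-1},\\
h_i(X)&\triangleq\big(X^{-1}+C^{(i)\prime}(R^{(i)})^{-1}C^{(i)}\big)^{-1}.
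\end{align*}
The observation \eqref{eq:aux} is a noisy function of $y$ and contains every received measurement. Therefore
\begin{equation}\label{eq:sand}
h(P_k^-)\le P_k\le P_k^-,\qquad P_k\le h_i(P_k^-)\ \text{ if }\gamma_k^{(i)}=1 .
\end{equation}

\begin{rem}
When all $u_k^{(i)}$ are positive, the gain is
\[
G_k=P_k^-C'\big(Z_k+(I-\Psi_k)\diag_i(u_k^{(i)}Y_k^{(i)})^{-1}\big)^{-1}.
\]
To recover \cite[Theorem 1]{weer}, take a lossless channel, $K=m$, $b=0$, $c=0$ and constant $Y^{(i)}$. Let the sensors not yet received contend, with $D_{k,\ell}=1-\sum_{j<\ell}\tau_{k,j}$. By the memoryless property, this is equivalent to running one timer per sensor up to time $1$. Given $y_k$, the sensors are then silent independently with probabilities $\exp(-\frac12y_k^{(i)\prime}Y^{(i)}y_k^{(i)})$, which is the trigger of \cite{weer}. Every silent sensor has $u_k^{(i)}=1$. The winning times drop out, and \eqref{eq:meas} is the filter of \cite{weer}.
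\end{rem}

\begin{rem}
Theorem~\ref{thm:filter} is consistent with \cite{kung}, whose obstruction explains (A2). Suppose a single slot is lost with probability $p\in(0,1)$, independently of everything else. Under any access rule, the likelihood of $\emptyset$ is $1-(1-p)\Pr(\text{slot used}\mid x_k,\I_{k-1})$, which lies in $[p,1]$. A ratio of Gaussian densities that is bounded above and away from zero is constant. So Gaussianity forces the probability that the slot is used to be independent of $x_k$. It leaves the identity of the sender free.
\end{rem}

\begin{rem}
Two idealizations can be relaxed in Theorem~\ref{thm:filter}, with infinite deadlines. First, let the timers be resolved only to the cells $(t_{a-1},t_a]$ of a grid $0=t_0<\dots<t_N=\infty$. Ties go to the lowest sensor number, and the packet carries $a$ in place of $T_{k,\ell}$. In \eqref{eq:lik} the winner's factor still depends only on $y^{(i)}$. A loser $j$ contributes $e^{-t_aq^{(j)}}$ if $j<i$ and $e^{-t_{a-1}q^{(j)}}$ if $j>i$. (If $a=N$, no contender has $j<i$.) The theorem therefore holds with these times in \eqref{eq:u}. Second, suppose the links are memoryless with unequal delivery probabilities $d_i>0$. If winner $i$ holds the slot but sends only with probability $\min_jd_j/d_i$, delivery is again independent of the sender.
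\end{rem}

\section{Performance Analysis}\label{sec:perf}
The schedule never sends more than $K$ packets per step. We now ask whether this limit costs anything in stability.

In this section all deadlines are infinite. In each step, all sensors contend until a packet is delivered, and later contender sets are arbitrary. The vector $(\eta_{k,1},\dots,\eta_{k,K})$ is a function of the state $\theta_k$ of a stationary irreducible finite Markov chain. This covers independent losses, bursty losses, and links that are open only periodically. Let $\sigma_k^{(i)}\triangleq\tr Z_k^{(i)}$. We consider two choices of parameters.

\textit{Closed-loop design:} Take $b_k^{(i)}=0$, $c_k^{(i)}=C^{(i)}\hat x_k^-$, and any constant $Y^{(i)}>0$. As in the closed-loop trigger of \cite{han15}, the estimator sends its predictions to the sensors.

\textit{Acknowledgement design:} Fix $\alpha>1$ and $\beta>0$. Sensor $i$ runs a fading-memory predictor \cite{anderson} on its own delivered measurements. It starts from $\check x_0^{(i)}=0$ and $M_0^{(i)}=\Sigma_0$, and computes
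\begin{align*}
W_k^{(i)}&=C^{(i)}M_k^{(i)}C^{(i)\prime}+R^{(i)},\\
F_k^{(i)}&=\gamma_k^{(i)}AM_k^{(i)}C^{(i)\prime}(W_k^{(i)})^{-1},\\
\check x_{k+1}^{(i)}&=A\check x_k^{(i)}+F_k^{(i)}\big(y_k^{(i)}-C^{(i)}\check x_k^{(i)}\big),\\
M_{k+1}^{(i)}&=\alpha\big(AM_k^{(i)}A'+Q-F_k^{(i)}C^{(i)}M_k^{(i)}A'\big).
\end{align*}
The trigger parameters are
\[
b_k^{(i)}=\beta\sigma_k^{(i)},\quad c_k^{(i)}=C^{(i)}\check x_k^{(i)},\quad Y_k^{(i)}=\sigma_k^{(i)}(W_k^{(i)})^{-1}.
\]
They are functions of $\I_{k-1}$, so Theorem~\ref{thm:filter} applies. The matrices $M_k^{(j)}$ and $P_k^-$ are determined by the contender sets, the senders, the winning times and the losses. The sensors observe the senders and winning times on the medium. If, for example, delivered sensors withdraw for the rest of the step, then one reliable acknowledgement bit per slot lets every sensor compute these matrices. No estimate or measurement is sent to any sensor.

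Our benchmark is the Kalman filter in which every packet carries all of $y_k$. With $\bar\eta_k\triangleq\max_\ell\eta_{k,\ell}$, its prior covariance satisfies $P_0^\star=\Sigma_0$ and
\[
P_{k+1}^\star=A\big(\bar\eta_k\,h(P_k^\star)+(1-\bar\eta_k)P_k^\star\big)A'+Q .
\]
For $\mathcal S\subseteq\{0,\dots,L-1\}$, define
\begin{align*}
\mathcal K(\mathcal S)&\triangleq\{x:\ CA^tx=0\text{ for all }t\in\mathcal S\},\\
\phi_L(\mathcal S)&\triangleq\max\{|A^Lx|:\ x\in\mathcal K(\mathcal S),\ |x|\le1\}.
\end{align*}
Thus $\phi_L(\mathcal S)$ is the largest growth of a state that is invisible at the times in $\mathcal S$. Finally, let $\mathcal S_{k,L}\triangleq\{0\le t<L:\ \bar\eta_{k+t}=1\}$.

\begin{theorem}\label{thm:stab}
Under the assumptions of this section, for either design, every pair $(A,C)$ and every $r>0$, the following are equivalent.
\begin{enumerate}
\item $\sup_k\E\|P_k^-\|^r<\infty$.
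\item $\sup_k\E\|P_k^\star\|^r<\infty$.
\item $\E\,\phi_L(\mathcal S_{0,L})^{2r}\to0$ as $L\to\infty$.
\end{enumerate}
\end{theorem}

The error is conditionally Gaussian, so the first statement says that it has a bounded moment of order $2r$. The case $r=1$ is mean square stability.

The idea of the proof is as follows. At a step with a delivery, either all innovation variances are small, and then the missing measurements matter little, or one is large, and then the winner is likely to reduce $\det P_k^-$ sharply. When the covariance is large, the second case can occur only $4n$ times in a window of any given length. Deleting that many steps does not affect statement 3. We need four lemmas.

\begin{lem}\label{lem:del}
Let $\psi_L(\mathcal S)\triangleq\max\{\phi_L(\mathcal S\setminus\mathcal B):|\mathcal B|\le4n\}$. If statement 3 holds, then $\max_\theta\E[\psi_L(\mathcal S_{0,L})^{2r}\mid\theta_0=\theta]\to0$ as $L\to\infty$.
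\end{lem}

\begin{lem}\label{lem:prop}
For each $L$ there is a constant $\kappa_L$ such that, on every sample path, for all $k$ and all $\mathcal G\subseteq\{0,\dots,L-1\}$,
\[
\|P_{k+L}^-\|^{\frac12}\le\phi_L(\mathcal G)\|P_k^-\|^{\frac12}+\kappa_L\Big(1+\max_{t\in\mathcal G}(\tr Z_{k+t})^{\frac12}\Big).
\]
The maximum over the empty set is zero.
\end{lem}

\begin{lem}\label{lem:det}
There are constants $\nu,\kappa>0$ such that $P_k^-\ge\nu I$ and $\det P_{k+1}^-\le\kappa\det P_k^-$ for all $k$. If $\gamma_k^{(i)}=1$, then also $\det P_{k+1}^-\le\kappa\det P_k^-/\sigma_k^{(i)}$.
\end{lem}

\begin{lem}\label{lem:win}
If $\bar\eta_k=1$, let $\varrho_k\triangleq\tr Z_k/\sigma_k^{(i)}$, where $i$ is the first sensor received at step $k$. Otherwise let $\varrho_k\triangleq1$. For either design there are random variables $U_k\ge1$ with $\sup_k\E U_k^a<\infty$ for all $a>0$, and a nonincreasing function $\epsilon$ with $\epsilon(x)\to0$ as $x\to\infty$, such that
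\[
\Pr(\varrho_k>xU_k\mid\I_{k-1})\le\epsilon(x)\qquad\text{for all $k$ and all $x>0$}.
\]
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
$1\Rightarrow2$: If $\bar\eta_k=0$, then $H_k=0$ and $P_k=P_k^-$. Together with \eqref{eq:sand} and the monotonicity of $h$, this gives $P_k^\star\le P_k^-$ by induction.

$2\Rightarrow3$: Fix the channel path and $k$, and let $\mu=\lambda_{\min}(Q)$. For $0\le j<k$, let $\Pi_j$ be the orthogonal projector onto $\mathcal K(\mathcal S_{k-j,j})$. Since $Q\ge\mu\Pi_j$, we can realize $w_{k-j-1}$ as a sum of two independent Gaussian vectors, the first with covariance $\mu\Pi_j$. These first components do not affect any measurement that the benchmark receives before time $k$. They are thus independent of those measurements and of the rest of $x_k$. Hence $P_k^\star\ge\mu\sum_{j<k}A^j\Pi_j(A^j)'$, and taking traces gives
\[
n\|P_k^\star\|\ge\mu\sum_{j<k}\phi_j(\mathcal S_{k-j,j})^2 .
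\]
Extend the stationary chain to negative times. By stationarity and monotone convergence, $\sum_{j\ge0}\phi_j(\mathcal S_{-j,j})^2$ has a finite moment of order $r$. Its terms therefore tend to zero almost surely, and each is dominated by the sum. Dominated convergence and stationarity give statement 3.

$3\Rightarrow1$: The information $\I_{k-1}$ is a function of $\theta_0,\dots,\theta_{k-1}$ and of variables independent of the chain. By the Markov property and Lemma~\ref{lem:del}, we can fix $L$ so that
\begin{equation}\label{eq:L}
4^r\,\E[\psi_L(\mathcal S_{k,L})^{2r}\mid\I_{k-1}]\le\tfrac14\quad\text{for all }k.
\end{equation}
Put $X=\|P_k^-\|$. Since $X\ge\nu$, Lemma~\ref{lem:prop} with empty $\mathcal G$ gives a constant $\bar\kappa$ such that always
\begin{equation}\label{eq:crude}
\|P_{k+L}^-\|^r\le\bar\kappa X^r .
\end{equation}
Choose $X_0\ge1$ so large that $X_0^{1/4}>\kappa^L\nu^{-n}$ and
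\begin{equation}\label{eq:X0}
(4\kappa_L)^{2r}X_0^{-r/2}+\bar\kappa L\,\epsilon(X_0^{1/8})\le\tfrac14 .
\end{equation}
Let $\mathcal E$ be the event that $\varrho_{k+t}\le X^{1/4}$ for all $0\le t<L$.

Suppose that $X\ge X_0$ and that $\mathcal E$ occurs. Define
\[
\mathcal B=\{t\in\mathcal S_{k,L}:\ \tr Z_{k+t}>X^{1/2}\}.
\]
For each $t\in\mathcal B$, a sensor with $\sigma_{k+t}^{(i)}\ge X^{1/4}$ is received. Lemma~\ref{lem:det} and $\det P_k^-\le X^n$ give
\[
\nu^n\le\det P_{k+L}^-\le\kappa^LX^{\,n-|\mathcal B|/4}.
\]
By the choice of $X_0$, this forces $|\mathcal B|\le4n$. Lemma~\ref{lem:prop} with $\mathcal G=\mathcal S_{k,L}\setminus\mathcal B$ then bounds $\|P_{k+L}^-\|^{1/2}$ by $\psi_L(\mathcal S_{k,L})X^{1/2}+2\kappa_LX^{1/4}$. Hence
\begin{equation}\label{eq:good}
\|P_{k+L}^-\|^r\le4^r\psi_L(\mathcal S_{k,L})^{2r}X^r+(4\kappa_L)^{2r}X^{r/2}.
\end{equation}

If $\mathcal E$ fails, then for some $t<L$ either $\varrho_{k+t}>X^{1/8}U_{k+t}$ or $U_{k+t}>X^{1/8}$. In the second case $X^r\le U_{k+t}^{8r}$. So \eqref{eq:crude} gives
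\begin{equation}\label{eq:bad}
\|P_{k+L}^-\|^r\le\bar\kappa\sum_{t<L}\Big(X^r\mathbf 1\{\varrho_{k+t}>X^{\frac18}U_{k+t}\}+U_{k+t}^{8r}\Big).
\end{equation}

On $\{X\ge X_0\}$, add the right sides of \eqref{eq:good} and \eqref{eq:bad} and take expectations. Lemma~\ref{lem:win} applies to the indicators because $X$ is a function of $\I_{k+t-1}$. On $\{X<X_0\}$ use \eqref{eq:crude}. By \eqref{eq:L} and \eqref{eq:X0},
\[
\E\|P_{k+L}^-\|^r\le\tfrac12\E\|P_k^-\|^r+\bar\kappa X_0^r+\bar\kappa L\sup_j\E U_j^{8r}.
\]
The matrices $P_0^-,\dots,P_{L-1}^-$ are bounded by constants, since $P_{k+1}^-\le AP_k^-A'+Q$. Statement 1 follows by iteration.
\end{proof}

On a lossless channel, statement 3 holds for every detectable pair. All moments are then bounded with one packet per step. For independent losses the region is explicit under a generic condition on the spectrum.

\begin{cor}\label{cor:iid}
Let the slots be lost independently with probability $p<1$. Assume that $(A,C)$ is detectable and that no ratio of two distinct nonzero eigenvalues of $A$ is a root of unity. Under either design, $\sup_k\E\|P_k^-\|^r<\infty$ if and only if
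\begin{equation}\label{eq:crit}
p^K\rho(A)^{2r}<1 .
\end{equation}
If \eqref{eq:crit} fails, no causal choice of scheduler, encoders and estimator using the same slots keeps the error moment of order $2r$ bounded.
\end{cor}

For $r=1$, condition \eqref{eq:crit} is the familiar threshold of the benchmark filter \cite{mo,park}. When the spectral condition fails, Theorem~\ref{thm:stab} transfers to our schedule the critical value found in \cite{park}, with erasure probability $p^K$.

\section{Optimization of Trigger Parameters}\label{sec:opt}
Battery limits may prescribe how often each sensor transmits. Let $K=1$, let the deadline be infinite, and let all $m\ge2$ sensors contend. The channel is any process satisfying (A1). Suppose that sensor $i$ should have the share $\lambda^{(i)}>0$ of the slots, where $\sum_i\lambda^{(i)}=1$.

We rescale the weights of the closed-loop design to $Y_k^{(i)}=e^{\omega_i}Y^{(i)}$. The estimator finds $\omega\in\mathbb R^m$ from $Z_k$ and sends it along with the predictions. Let $z\sim\mathcal N(0,Z_k)$ have blocks $z^{(i)}$, put $\chi_i=\frac12z^{(i)\prime}Y^{(i)}z^{(i)}$, and consider
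\begin{align*}
\textbf{Problem 1:}\quad\min_{\omega}\ \ &\E_z\log\sum_{j}e^{\omega_j}\chi_j-\sum_j\lambda^{(j)}\omega_j,\\
\text{subject to}\ \ &\textstyle\sum_j\omega_j=0 .
\end{align*}
We compare the result with random selection \cite{gupta}, in which the senders are i.i.d.\ with law $\lambda$ and independent of the plant and the channel. Let $P_k^{\rm rnd}$ be its posterior covariance.

\begin{theorem}\label{thm:share}
Problem 1 is convex and has a unique solution. If this solution is used at each step, then sensor $i$ transmits with probability $\lambda^{(i)}$ at each step. Moreover, the schedule can be coupled with random selection so that both receive from the same sensors at the same times, and almost surely $P_k\le P_k^{\rm rnd}$ for all $k$. If $R$ is block diagonal and every $C^{(i)}$ is nonzero, then $\tr P_k<\tr P_k^{\rm rnd}$ at every step with a delivery.
\end{theorem}

\begin{proof}
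Each $\log\chi_j$ is integrable, since $z^{(j)}$ is a nondegenerate Gaussian vector. Let $\pi_i=e^{\omega_i}\chi_i/\sum_je^{\omega_j}\chi_j$. The objective has gradient $\E_z\pi-\lambda$ and Hessian $\E_z[\diag(\pi)-\pi\pi']$. All $\pi_i$ are positive almost surely, so the Hessian is positive definite on the constraint plane. The objective is at least
\[
\big(\min_j\lambda^{(j)}\big)\big(\max_j\omega_j-\min_j\omega_j\big)+\min_j\E_z\log\chi_j ,
\]
so it is coercive on that plane. A unique minimizer therefore exists. At the minimizer the entries of the gradient are equal, and they always sum to zero. Hence the minimizer is characterized by $\E_z\pi=\lambda$. This equation is continuous in $(\omega,Z_k)$, so the minimizer has a closed graph and is a measurable function of $Z_k$.

By Theorem~\ref{thm:filter}, the innovation $y_k-C\hat x_k^-$ has law $\mathcal N(0,Z_k)$ given $\I_{k-1}$ and $\eta$. Given also the innovation, sensor $i$ wins with probability $\pi_i$. So the winner has law $\lambda$ given $\I_{k-1}$ and $\eta$. Let $i_k$ be the winner if the slot is delivered, and an independent draw from $\lambda$ otherwise. Given $\eta$, the $i_k$ are i.i.d.\ with law $\lambda$, and we use them as the senders of random selection. That filter applies $h_{i_k}$ at delivered steps and makes no measurement update otherwise. Now \eqref{eq:sand} gives $P_k\le P_k^{\rm rnd}$ by induction.

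If $R$ is block diagonal and sensor $i$ is received, \eqref{eq:aux} shows that $P_k^{-1}-h_i(P_k^-)^{-1}$ equals
\[
\sum_{j\ne i}C^{(j)\prime}\big(R^{(j)}+(T_{k,1}Y_k^{(j)})^{-1}\big)^{-1}C^{(j)} .
\]
This matrix is nonzero, so $\tr P_k<\tr h_i(P_k^-)\le\tr P_k^{\rm rnd}$.
\end{proof}

\section{Numerical Analysis}\label{sec:num}
We take an example that needs no simulation. Let $n=m$, $A=aI$ and $C=Q=R=\Sigma_0=I$, with one scalar sensor per coordinate. We use the closed-loop design with $Y^{(i)}=\frac12$ and $K\le m$. Delivered sensors withdraw for the rest of the step.

First let $a=0$, which isolates the value of silence. Here $c_k=0$, and the mean squared error per coordinate is $\frac12+\frac12J$, where
\[
J=\frac1{2m}\sum_i\E\Var(y_k^{(i)}\mid\I_k)\in[0,1].
\]
Suppose that $N\ge1$ slots are delivered. By the memoryless property, the common waiting time $u$ of the silent sensors has the law of the $N$th smallest of $m$ independent timers. Each timer has survival function $\E e^{-t(y_k^{(i)})^2/4}=(1+t)^{-1/2}$. Thus $(1+u)^{-1/2}$ is the $N$th largest of $m$ uniform variables, with law ${\rm Beta}(m-N+1,N)$. A silent measurement has conditional variance $2/(1+u)$. Therefore
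\begin{equation}\label{eq:J}
J(N)=\frac{(m-N)(m-N+1)(m-N+2)}{m(m+1)(m+2)},
\end{equation}
and this also holds for $N=0$.

A schedule that ignores the current measurements has $J\ge1-N/m$. The trigger of \cite{weer}, on a lossless channel and with rates $\lambda^{(i)}$, has $J=\frac1m\sum_i(1-\lambda^{(i)})^3$. Indeed, its probability of silence is $(1+2Y^{(i)})^{-1/2}$, and silence divides the variance by $1+2Y^{(i)}$. Its best value at mean load $K$ is $(1-K/m)^3$, and its peak load is $m$. By \eqref{eq:J}, $J(K+1)<(1-K/m)^3$ for all $K<m$. In this example, one extra packet more than pays for the hard limit.

For $m=10$ and a mean load of five, \cite{weer} attains $J=0.125$ but sends more than five packets in about $38\%$ of the steps. The race attains $0.159$ with five slots and $0.091$ with six. A schedule that ignores the measurements attains $0.5$ with five. If each of five slots is lost independently with probability $0.2$, the binomial average of \eqref{eq:J} is $0.268$, against $0.6$ for such a schedule.

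Next let $a>1$ and $K=1$, with independent losses of probability $p$. By Corollary~\ref{cor:iid}, both designs are mean square stable exactly when $pa^2<1$. Under a schedule fixed in advance, some sensor has at most $L/m$ of the first $L$ slots. All of them are lost with probability at least $p^{L/m}$, and the error variance of that coordinate is then at least $a^{2L}$. Such a schedule therefore needs $pa^{2m}\le1$. For $m=10$ and $a=1.1$, the two limits on $p$ are $0.826$ and $0.149$. This second gain comes from reacting to losses, as in \cite{liu}, whereas \eqref{eq:J} measures the gain from reacting to the data.

\section{Conclusion}
A race of exponential timers extends the exact multi-sensor filter of \cite{weer} to channels with a hard packet limit and with losses that are independent of the data and of the sender. The estimator keeps the size of a Kalman filter, and each delivered packet tells it about every contender. Over stationary irreducible finite Markov channels, with acknowledgements or fed-back predictions, the schedule has the same moment stability region as sending all measurements in every packet. The stability proof uses exact timers and reliable feedback. Stability with finitely many priority levels, or with lost acknowledgements, is left open.

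\section{Appendix}
\begin{proof}[Proof of Lemma~\ref{lem:del}]
Split $\mathcal S\subseteq\{0,\dots,L_1+L_2-1\}$ into $\mathcal S_1=\{t\in\mathcal S:t<L_1\}$ and $\mathcal S_2=\{t-L_1:t\in\mathcal S,\ t\ge L_1\}$. If $x\in\mathcal K(\mathcal S)$, then $x\in\mathcal K(\mathcal S_1)$ and $A^{L_1}x\in\mathcal K(\mathcal S_2)$. Hence
\begin{equation}\label{eq:sub}
\phi_{L_1+L_2}(\mathcal S)\le\phi_{L_1}(\mathcal S_1)\,\phi_{L_2}(\mathcal S_2).
\end{equation}
Let $a_L=\max_\theta\E[\phi_L(\mathcal S_{0,L})^{2r}\mid\theta_0=\theta]$. By \eqref{eq:sub} and the Markov property, $a_{L_1+L_2}\le a_{L_1}a_{L_2}$. Every state has positive stationary probability, so statement 3 gives $a_L\to0$. It follows that $a_L\le c\,\delta^L$ for all $L\ge0$, with some $c\ge1$ and $\delta\in(0,1)$.

Put $d=4n$, and fix a deterministic set $\mathcal B\subseteq\{0,\dots,L-1\}$ with $|\mathcal B|\le d$. Its complement consists of at most $d+1$ intervals. Let their starting points be $k_j$ and their lengths $L_j$, so that $\sum_jL_j\ge L-d$. By \eqref{eq:sub},
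\[
\phi_L(\mathcal S_{0,L}\setminus\mathcal B)\le\max(1,\|A\|)^{d}\prod_j\phi_{L_j}(\mathcal S_{k_j,L_j}).
\]
Raise this to the power $2r$ and condition on the chain up to $k_j$, starting with the last interval. For every initial state, the expectation is at most $\max(1,\|A\|)^{2rd}c^{d+1}\delta^{L-d}$. There are at most $(L+1)^d$ sets $\mathcal B$. Bounding the maximum over them by the sum proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prop}]
Fix a sample path and shift time so that $k=0$. Hold $P_0^-$ and all $H_t,\Psi_t$ at their realized values. The $P_t^-$ are then the Kalman prediction covariances of an auxiliary linear Gaussian model. This model has dynamics \eqref{eq:model}, initial covariance $P_0^-$, and an observation \eqref{eq:aux} at each step. In the rest of this proof, all random variables belong to that model.

Let $\Pi$ be the orthogonal projector onto $\mathcal K(\mathcal G)$, so that $\|A^L\Pi\|=\phi_L(\mathcal G)$. The matrix $A^L(I-\Pi)$ vanishes on the common kernel of the $CA^t$, $t\in\mathcal G$. It can therefore be written as $\sum_{t\in\mathcal G}\Theta_tCA^t$, and
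\[
x_L=A^L\Pi x_0+\sum_{t\in\mathcal G}\Theta_tCx_t+\bar w .
\]
Here $\bar w$ is a linear combination of $w_0,\dots,w_{L-1}$. Its coefficients and the $\Theta_t$ depend only on $A$, $C$, $L$ and $\mathcal G$.

Estimate $x_L$ by $A^L\Pi\hat x_0^-+\sum_{t\in\mathcal G}\Theta_tC\hat x_t^-$. The Kalman predictor is at least as accurate in every direction. For a unit vector $e$, Minkowski's inequality thus gives
\begin{align*}
(e'P_L^-e)^{\frac12}\le{}&\phi_L(\mathcal G)\|P_0^-\|^{\frac12}+(\E|\bar w|^2)^{\frac12}\\
&+\sum_{t\in\mathcal G}\|\Theta_t\|\,\|CP_t^-C'\|^{\frac12}.
\end{align*}
Finally, $\|CP_t^-C'\|\le\tr Z_t$, and there are finitely many sets $\mathcal G$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:det}]
Take $\nu=\min\{\lambda_{\min}(Q),\lambda_{\min}(\Sigma_0)\}$. Then $P_k^-\ge\nu I$, and \eqref{eq:sand} gives $P_k^{-1}\le\nu^{-1}I+C'R^{-1}C$. By the matrix determinant lemma,
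\[
\det P_{k+1}^-=\det Q\,\det(P_k^{-1}+A'Q^{-1}A)\,\det P_k ,
\]
which is at most a constant times $\det P_k$. We always have $\det P_k\le\det P_k^-$. If $\gamma_k^{(i)}=1$, then \eqref{eq:sand} gives
\[
\det P_k\le\det h_i(P_k^-)=\det P_k^-\,\det R^{(i)}/\det Z_k^{(i)} .
\]
Every eigenvalue of $Z_k^{(i)}$ is at least $\lambda_{\min}(R)$, and the largest is at least $\sigma_k^{(i)}/s_i$. So $\det Z_k^{(i)}\ge\lambda_{\min}(R)^{s_i-1}\sigma_k^{(i)}/s_i$, and both bounds hold for a large enough $\kappa$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:win}]
Let $\xi^{(i)}=q_k^{(i)}/\sigma_k^{(i)}$ and $\Xi_k=\max_i\xi^{(i)}/\min_i\xi^{(i)}$. Let $\Lambda_k$ be the ratio of the largest to the smallest of the $mK$ variables $\zeta_{k,\ell}^{(i)}$. It is finite and independent of $\I_{k-1}$, and its law does not depend on $k$. All sensors contend in the first delivered slot, so its winner $i$ satisfies $q_k^{(j)}\le\Lambda_kq_k^{(i)}$ for every $j$. Hence $\sigma_k^{(j)}\le\Xi_k\Lambda_k\sigma_k^{(i)}$, and
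\begin{equation}\label{eq:ratio}
\varrho_k\le m\,\Xi_k\Lambda_k .
\end{equation}
This is also true when $\bar\eta_k=0$.

\textit{Closed-loop design.} Given $\I_{k-1}$, the vector $z^{(i)}=y_k^{(i)}-c_k^{(i)}$ has law $\mathcal N(0,Z_k^{(i)})$ by Theorem~\ref{thm:filter}. Thus $\E[\xi^{(i)}\mid\I_{k-1}]\le\|Y^{(i)}\|/2$. Projecting $z^{(i)}$ on a leading eigenvector of $Z_k^{(i)}$ gives $\xi^{(i)}\ge\lambda_{\min}(Y^{(i)})\,g_i^2/(2s_i)$, where $g_i$ is standard normal given $\I_{k-1}$. So the conditional tails of $\xi^{(i)}$ and of $1/\xi^{(i)}$ are bounded by deterministic functions that tend to zero and do not depend on $k$. By a union bound, the same holds for $m\Xi_k\Lambda_k$. The lemma follows from \eqref{eq:ratio} with $U_k=1$.

\textit{Acknowledgement design.} Here $\xi^{(i)}\ge\beta$, so $\Xi_k\le U_k\triangleq\max_i\xi^{(i)}/\beta$. By \eqref{eq:ratio} we may take $\epsilon(x)=\Pr(m\Lambda_0>x)$. It remains to bound the moments of $\xi^{(i)}$. For $\Sigma>0$ and $B$ of full row rank,
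\begin{equation}\label{eq:quad}
(Bg)'(B\Sigma B')^{-1}(Bg)\le g'\Sigma^{-1}g\quad\text{for all }g,
\end{equation}
because $\Sigma^{1/2}B'(B\Sigma B')^{-1}B\Sigma^{1/2}$ is an orthogonal projector.

Fix a sensor and omit the superscript $(i)$. Put $e_k=x_k-\check x_k$ and $V_k=e_k'M_k^{-1}e_k$. Let $g$ stack $e_k,v_k,w_k$, and let $\Sigma=\diag(M_k,R,Q)$ and $B=[\,A-F_kC,\ -F_k,\ I\,]$. For either value of $\gamma_k$, we have $e_{k+1}=Bg$ and $M_{k+1}=\alpha B\Sigma B'$. By \eqref{eq:quad}, on every sample path,
\[
V_{k+1}\le\alpha^{-1}\big(V_k+v_k'R^{-1}v_k+w_k'Q^{-1}w_k\big).
\]
So $V_k$ is at most a geometrically weighted sum of chi-square variables. By Minkowski's inequality, each of its moments is bounded uniformly in $k$. A second use of \eqref{eq:quad}, with $B=[\,C,\ I,\ 0\,]$, gives $\xi\le\beta+\frac12(V_k+v_k'R^{-1}v_k)$. This completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iid}]
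Put $\bar p=p^K$. The $\bar\eta_k$ are independent, and each vanishes with probability $\bar p$. We use the following theorem of Schmidt \cite{schmidt}. There is a finite number $N(n)$ such that a complex linear recurrence sequence of order at most $n$, with nonzero characteristic roots and no ratio of distinct roots equal to a root of unity, either vanishes identically or has at most $N(n)$ zeros.

Assume \eqref{eq:crit}, and let $d=n+N(n)$. Suppose that $|\mathcal S|>d$ and $x\in\mathcal K(\mathcal S)$. Each coordinate of $(CA^tx)_{t\ge n}$ is a recurrence of the above kind with more than $N(n)$ zeros, so it vanishes. Thus $A^nx$ is unobservable. By detectability, $\phi_L(\mathcal S)\le c\,\delta^L$ with $\delta<1$, where $c$ and $\delta$ do not depend on $\mathcal S$ or $L$. For $|\mathcal S|\le d$ we use $\phi_L(\mathcal S)\le\|A^L\|$. Hence, for $L>d$,
\[
\E\,\phi_L(\mathcal S_{0,L})^{2r}\le(c\,\delta^L)^{2r}+(L+1)^d\,\bar p^{\,L-d}\|A^L\|^{2r}.
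\]
This tends to zero by Gelfand's formula and \eqref{eq:crit}. Theorem~\ref{thm:stab} gives stability.

Now assume $\bar p\,\rho(A)^{2r}\ge1$, so that $\bar p>0$. Consider any causal scheme and its estimate of $x_k$. For $0\le j<k$, the event
\[
\bar\eta_{k-j-1}=1,\qquad\bar\eta_{k-j}=\dots=\bar\eta_k=0
\]
has probability $(1-\bar p)\bar p^{\,j+1}$, and these events are disjoint. Given the $j$th event, nothing received by time $k$ depends on $w_{k-j-1}$. The error is therefore $g+e$, where $g=A^jw_{k-j-1}$ and $e$ is independent of $g$. The vector $g$ is symmetric and $\max(|e+g|,|e-g|)\ge|g|$. So
\[
\E|g+e|^{2r}\ge\tfrac12\E|g|^{2r}\ge c'\|A^j\|^{2r}\ge c'\rho(A)^{2rj},
\]
where $c'>0$ depends only on $Q$ and $r$. Summing over $j$ shows that the error moment of order $2r$ is at least $c'(1-\bar p)\bar p\,k$, which is unbounded. For our filter this moment is at most a constant times $\E\|P_k^-\|^r$, so \eqref{eq:crit} is necessary.
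\end{proof}

\end{document}
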